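\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\fm}{\mathfrak m}
\newcommand{\e}{\varepsilon}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Carleman Estimates for Degenerate Parabolic Equations with Moving Dirichlet--Neumann Conditions in Planar Domains with Corners}
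\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the operator $\partial_t-\Div(A\nabla)$, where $A=\diag(1,x_2^\alpha)$ and $0\le\alpha<2$, in a bounded convex planar domain that rests on the line $x_2=0$ along a segment. No smoothness of the boundary is assumed. We prove a global Carleman estimate for all finite-energy solutions that satisfy $u\,\partial_{\nu_A}u\le0$ on the boundary in a weak sense. It gives null controllability from any open set for every measurable, time-dependent division of the nondegenerate boundary into Dirichlet, Neumann and nonnegative Robin parts, with solutions defined by penalization. The cost is at most $e^{C(1+1/T)}$, and $C$ does not depend on the division. For the heat equation, the results hold in every bounded planar Lipschitz domain whose tangent has one-sided limits, including all convex domains and all simple polygons. The segment cannot in general be reduced to a point. In a disc tangent to $x_2=0$, for $5/3<\alpha<2$, we exhibit a stationary Dirichlet--Neumann problem that is not null controllable, in any time, from any set away from the point of tangency.
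\end{abstract}

\section{Introduction}\label{S1}

Since the work of Lebeau and Robbiano \cite{LR} and of Fursikov and Imanuvilov \cite{FI}, Carleman estimates have been the main route to null controllability of parabolic equations. Cannarsa, Martinez and Vancostenoble extended them to operators that degenerate on the boundary, first on an interval \cite{CMV1} and then in smooth planar domains \cite{CMV2}. The usual proof is an integration by parts that produces the square of the gradient on the boundary. Under mixed Dirichlet--Neumann conditions this term is in general infinite. Even on a smooth boundary, solutions behave like the square root of the distance to a point where the condition changes.

Yang, Gu, Shokor and Zhou \cite{YGSZ} met this obstacle in their shape design approach to degenerate equations. For $1\le\alpha<2$ and a convex $C^3$ domain with a flat degenerate base, they proved observability from the whole upward-facing boundary, with the Dirichlet condition on all of the nondegenerate boundary. Their approximating domains carry genuinely mixed conditions. At the end of \cite[Section 3]{YGSZ} they point out that corner terms stand in the way of a Carleman estimate on such domains, and they pass instead to pure Dirichlet problems with a regularized coefficient. We prove the missing estimate, and we prove it for arbitrary mixed conditions.

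We consider the controlled equation
\begin{equation}\label{main}
\begin{cases}
\partial_tu-\Div(A\nabla u)=\mathbf 1_\omega h&\text{in }\Omega\times(0,T),\\
\partial_{\nu_A}u+b\,u=0&\text{on }\Gamma\times(0,T),\\
\partial_{\nu_A}u=0&\text{on }\Gamma_0\times(0,T),\\
u(0)=u^0&\text{in }\Omega.
\end{cases}
\end{equation}
Here $A=\diag(1,x_2^\alpha)$ with $\alpha\in[0,2)$, $\Omega\subset\R^2_+=\{x_2>0\}$, $\Gamma_0=\overline\Omega\cap\{x_2=0\}$, $\Gamma=\partial\Omega\setminus\Gamma_0$, and $\partial_{\nu_A}u=A\nabla u\cdot\nu$ with $\nu$ the outer normal. The coefficient
\[
b\colon\Gamma\times(0,T)\to[0,+\infty]
\]
is only measurable, and $b=+\infty$ stands for the Dirichlet condition. Solutions are defined in Section \ref{S4.3}. Our geometric assumptions are the following.
\begin{itemize}
\item[(G1)] $\Omega$ is a bounded connected Lipschitz domain, and the unit tangent of $\partial\Omega$, as a function of arc length, has one-sided limits at every point.
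\item[(G2)] Either $\Gamma_0=\emptyset$, or $\Gamma_0$ is a segment of positive length and $\Omega\cap\{x_2<\delta_0\}$ is convex for some $\delta_0>0$.
\end{itemize}
They hold for every bounded convex domain with a flat base. When $\alpha=0$, a translation gives $\Gamma_0=\emptyset$, so only (G1) matters. If $\Gamma_0\neq\emptyset$, we denote by $\Omega_\delta$ any open set such that
\begin{equation}\label{shape}
\Omega\cap\{x_2>2\delta\}\subset\Omega_\delta\subset\Omega\cap\{x_2>\delta\},\qquad \Omega_\delta\cap\{x_2<\delta_0\}\text{ is convex}.
\end{equation}
This covers both the smooth and the truncated shape design domains of \cite{YGSZ}. We have $\Omega_0=\Omega$, and if $\Gamma_0=\emptyset$ we put $\Omega_\delta=\Omega$ for all $\delta$.

Under (G1) and (G2), we show that an inequality of Fursikov--Imanuvilov type, with the usual powers of the large parameter, follows from the sign condition $u\,\partial_{\nu_A}u\le0$ alone. Hence \eqref{main} is null controllable from every nonempty open set $\omega$ at cost $e^{C(1+1/T)}$, uniformly in $b$ and in the domains $\Omega_\delta$ with $\delta$ small. Boundary observability holds from any $C^2$ arc of $\Gamma$ that carries the Dirichlet condition. We also show that null controllability can fail when $\Gamma_0$ is a single point.

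The closest earlier result is that of Cornilleau and Robbiano \cite{CR}. They proved an elliptic Carleman estimate for the Zaremba problem, and deduced controllability of the heat equation, for a smooth domain with a smooth fixed interface. Their estimate requires the gradient of the weight to be almost normal to the boundary, which is impossible on both sides of a given corner unless the corner is almost flat. A planar heat equation with a fixed partition is treated in \cite{AOZ}. Bounded time-dependent Robin coefficients on smooth domains are treated in \cite{FGGP}, with a cost bound that grows like $\exp(C\|b\|_\infty^2)$. Locally star-shaped Lipschitz domains are treated in \cite{AEWZ}, for the pure Dirichlet condition. To our knowledge, the present results are new even for the heat equation in a triangle.

The proof never integrates the Carleman identity by parts on the boundary. We cut the solution off at a distance of order $1/\tau$, where $\tau$ is the large parameter, and convexify the weight in that layer. A device of this kind appears in the elliptic estimates of Liu and Wu \cite{LW}. A blow-up argument in the spirit of \cite{Simon} then reduces the control of the layer to a Liouville theorem. We prove the Liouville theorem first in half-planes, for weights that point inward at \emph{any} angle. This gives the Carleman estimate far from the vertex of a corner. Through an indicator function of Phragm\'en--Lindel\"of type, that estimate gives the Liouville theorem for the corner itself. A second round of the same argument treats the points where $\Gamma$ meets $\Gamma_0$. The treatment of corners is two-dimensional, and we make no claim in higher dimensions or for general Lipschitz domains.

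Section \ref{S2} introduces dissipative solutions, model domains and the weight. Section \ref{S3} contains the Liouville theorems and the local Carleman estimate. Section \ref{S4} gives the global estimate, its consequences and the counterexample. Three auxiliary lemmas are proved in Section \ref{S5}.

Our main results are Theorems \ref{T:carleman}, \ref{T:control} and \ref{T:fail}.

\section{Preliminaries}\label{S2}

We write $\jb\xi=(1+|\xi|^2)^{1/2}$. Positive constants $c$ and $C$ may change from line to line.

\subsection{Dissipative solutions}

We use the coordinates and the weight
\[
z=(x,y)=\Big(x_1,\frac{2}{2-\alpha}x_2^{1-\alpha/2}\Big),\qquad w=y^a,\qquad a=\frac{\alpha}{2-\alpha}.
\]
Then $x_2$ is a constant multiple of $y^{a+1}$, $dx_1dx_2$ is a constant multiple of $w\,dz$, and $\nabla u\cdot A\nabla v$ becomes $\nabla_zu\cdot\n\nabla_zv$. The operator in \eqref{main} becomes
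\[
\cL u=\partial_tu-w^{-1}\Div(w\nabla u).
\]
Let $D$ and $D_\delta$ be the images of $\Omega$ and $\Omega_\delta$. From now on the weight is either $w=1$, or $w=y^a$ with $a>0$. In the second case all domains lie in $\{y>0\}$.

\begin{definition}\label{D:diss}
Let $K$ be an open set and $I$ an open interval. Suppose that $u$, $\nabla u$ and $f$ are square integrable for $w\,dz\,dt$ on $(K\cap B)\times I'$, for every disc $B$ and every $I'\Subset I$. We call $u$ a \emph{dissipative solution} of $\cL u=f$ in $K\times I$ if the equation holds in distributions and
\begin{equation}\label{diss}
\iint_{K\times I}\Big(\nabla u\cdot\nabla(\zeta u)-\frac12\zeta_tu^2\Big)w\le\iint_{K\times I}\zeta fu\,w
\end{equation}
for all nonnegative $\zeta\in C_c^\infty(\R^2\times I)$. It has \emph{finite energy} if $u$, $\nabla u$ and $f$ are square integrable on all of $K\times I$. We use the same terms in the original variables.
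\end{definition}

The function $\zeta$ need not vanish on $\partial K$. For smooth $u$, \eqref{diss} says that $w\,u\,\partial_\nu u\le0$ there. Taking $\zeta=\eta^2$ gives
\begin{equation}\label{cacc}
\iint|\nabla(\eta u)|^2w\le\iint\big[(|\nabla\eta|^2+\eta\eta_t)u^2+\eta^2fu\big]w.
\end{equation}
If $\theta(t)$ is smooth, then $\theta u$ is a dissipative solution with source $\theta f+\theta'u$.

\subsection{Model domains}

Given a unit vector $e=(e_1,e_2)$, we use the orthonormal coordinates $s=z\cdot e^\perp$ and $r=z\cdot e$. An \emph{$(e,L)$-epigraph} is a set $\{r>g(s)\}$, where $g\colon\R\to\R$ is $L$-Lipschitz. We say that $K$ is an $(e,L)$-epigraph \emph{in} an open set if it coincides with one there. The graph is allowed to miss that set. The inner unit normal is denoted by $n$. We use three elementary facts.
\begin{itemize}
\item[(E1)] If $e'\cdot n\ge c>0$ a.e.\ on the boundary of a Lipschitz epigraph, then it is also an $(e',L')$-epigraph. Indeed, the coordinate along $e'^\perp$ is monotone on the boundary, with speed at least $c$. The same holds locally, after a controlled shrinking of the neighborhood.
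\item[(E2)] An $(e,L)$-epigraph contains a cone with axis $e$ at each of its points. So if it lies in $\{y>0\}$, then $e_2>0$. The same conclusion holds if sets $K_j\subset\{y>0\}$ are $(e,L)$-epigraphs in a fixed neighborhood of a point $z_0\in\{y=0\}$ and $\dist(z_0,K_j)\to0$.
\item[(E3)] If a weight on an interval satisfies $w(r)\le2w(r')$ for $r\le r'$, then
\[
\int_0^h|F|^2w\le Ch\int_0^1(|F|^2+|F'|^2)w\quad(0<h<\tfrac12),
\]
and $\int_0^R|F|^2w\le2R^2\int_0^R|F'|^2w$ whenever $F(R)=0$.
\end{itemize}

\begin{definition}\label{D:rigid}
A \emph{model} is a pair $(K,w)$ in which $K$ is a Lipschitz epigraph. A vector $p$ is \emph{transversal} if $p\cdot n\ge c>0$ a.e.\ on $\partial K$. The model is \emph{rigid} if every dissipative solution of $\cL u=0$ in $K\times\R$ that satisfies
\begin{equation}\label{growth}
\iint_{K\times\R}e^{2p\cdot z}\jb z^{-m}\jb t^{-m}(u^2+|\nabla u|^2)w<\infty,
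\end{equation}
for some transversal $p$ and some $m\ge1$, is zero.
\end{definition}

Let $z_j=(x_j,y_j)\in\partial K_j$ and $\lambda_j>0$. Suppose that the sets $\lambda_j(K_j-z_j)$ are $(e,L)$-epigraphs in discs $B(0,R_j)$ with $R_j\to\infty$. Along a subsequence, their graphs converge locally uniformly to the graph of an epigraph $K'$. If $w=y^a$, we may also assume that $\lambda_jy_j\to y_*\in[0,\infty]$. The \emph{limit model} is $(K',1)$ if $w=1$ or $y_*=\infty$, and it is $(K'+(0,y_*),y^a)$ otherwise. After normalization by constants, and up to this translation, the rescaled weights converge locally uniformly to the weight of the limit model. When $K_j=K$ is a fixed model, $\lambda_j=1$ and $|z_j|\to\infty$, we speak of a \emph{limit at infinity} of $K$.

We need three classes of models:
\begin{itemize}
\item[$\cM_0$:] $K$ is a half-plane;
\item[$\cM_1$:] $w=1$, and $g'$ has bounded variation on $\R$;
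\item[$\cM_2$:] $w=y^a$, and $\{(x,y^{a+1})\colon(x,y)\in K\}$ is convex.
\end{itemize}

\subsection{The weight function}

A smooth function $\phi$ is \emph{pseudoconvex} at $z_0$ if $\nabla\phi(z_0)\ne0$ and
\begin{equation}\label{pc}
\lambda_{\min}\big(D^2\phi(z_0)\big)+D^2\phi(z_0)(e,e)>0,\qquad e=\frac{\nabla\phi(z_0)}{|\nabla\phi(z_0)|}.
\end{equation}
If $\nabla\psi\ne0$ on a compact set, then $e^{\lambda\psi}$ is pseudoconvex there for all large $\lambda$.

\begin{lemma}\label{L:geom}
Assume {\rm(G1)} and {\rm(G2)}, and let $\omega_0\Subset D$ be a disc.

{\rm(i)} There is $\phi\in C^\infty(\R^2)$, negative on $\overline D$, with the following property. At each $z_0\in\overline D\setminus\omega_0$, the function $\phi$ is pseudoconvex, and in a fixed neighborhood of $z_0$ all $D_\delta$ with small $\delta\ge0$ are $(e,L)$-epigraphs. Here $e$ is given by \eqref{pc} and $L$ is independent of $\delta$.

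{\rm(ii)} If $\delta_j\to0$, $z_j\in\partial D_{\delta_j}$ and $\lambda_j\to\infty$, then every limit model of $\lambda_j(D_{\delta_j}-z_j)$ belongs to $\cM_1\cup\cM_2$.
\end{lemma}

The proof is given in Section \ref{S5}.

\section{Liouville theorems}\label{S3}

In this section we prove that all models in $\cM_0$, $\cM_1$ and $\cM_2$ are rigid.

\subsection{Half-planes}

The following one-dimensional estimate is proved in Section \ref{S5}.

\begin{lemma}\label{L:ode}
Let $a,y_0,k\ge0$ and $\mu>0$, and let $\|\cdot\|$ be the norm of $L^2((y_0,\infty);y^ady)$. There are $c,C>0$ with the following property. If $\re\lambda\ge-k^2$,
\[
-F''-\frac ayF'+\lambda F=G\quad\text{on }(y_0,\infty),
\]
and $e^{\mu y}F$, $e^{\mu y}F'$, $e^{\mu y}G$ have finite norm, then
\begin{equation}\label{ode}
c\|F\|^2\le\|F'\|^2+\re\lambda\,\|F\|^2+C\|e^{\mu y}G\|^2 .
\end{equation}
\end{lemma}

\begin{proposition}\label{P:half}
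Every model in $\cM_0$ is rigid.
\end{proposition}

\begin{proof}
We may assume that $K=\{y>y_0\}$ and $w=y^a$ with $a,y_0\ge0$. Let $u$ satisfy \eqref{growth} with $p=(p_1,p_2)$, $p_2>0$. For $R\ge1$ set
\[
\eta=e^{p_1x}\jb{x/R}^{-m/2}\jb{t/R}^{-m/2},\qquad U=\eta u,\qquad X=|U|+|\nabla U|.
\]
Norms are taken in $L^2(K\times\R;w)$. By \eqref{growth}, $\|e^{p_2y/2}X\|\le CR^m$. Inequality \eqref{cacc}, after truncation of $\eta$ at infinity, gives
\begin{equation}\label{half1}
\|\nabla U\|^2\le(p_1^2+C/R)\|U\|^2 .
\end{equation}
Moreover,
\[
U_t-(\partial_x-p_1)^2U-U_{yy}-\frac ayU_y=G,\qquad|G|\le CX/R .
\]
Take the Fourier transform in $(x,t)$, with dual variables $(\xi,\xi_0)$. This gives the equation of Lemma \ref{L:ode} with $\lambda=i\xi_0-(i\xi-p_1)^2$, so $\re\lambda=\xi^2-p_1^2$. We apply that lemma with $\mu=\theta p_2/2$ and $\theta=1/(m+1)$. By Plancherel's theorem,
\[
c\|U\|^2\le\|\nabla U\|^2-p_1^2\|U\|^2+C\|e^{\mu y}G\|^2 .
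\]
For large $R$, this estimate, \eqref{half1} and H\"older's inequality yield
\[
\|X\|\le C\|U\|\le\frac CR\|e^{\mu y}X\|\le\frac CR\|X\|^{1-\theta}\|e^{p_2y/2}X\|^\theta .
\]
Hence $\|X\|\le CR^{m-1/\theta}=C/R$. Since $\eta$ increases with $R$, we get $u=0$.
\end{proof}

\subsection{A local Carleman estimate}

We call a smooth function $\tau$ on an open interval $I$ \emph{$\e$-slow} if it tends to $+\infty$ at each finite endpoint of $I$ and
\[
\tau\ge1/\e,\qquad|\tau'|\le\e\tau^2,\qquad|\tau''|\le\e\tau^3 .
\]
For given $\tau(t)$ and $\phi(z)$, we write
\[
\cE[u]=e^{2\tau\phi}(\tau^2u^2+|\nabla u|^2)w .
\]

\begin{proposition}\label{P:local}
Let $\phi$ be pseudoconvex at $z_0$, let $e$ be given by \eqref{pc}, and write $B_\rho=B(z_0,\rho)$. Let $K_j$ be open sets that are $(e,L)$-epigraphs in $B_{2\rho_0}$, with $\dist(z_0,K_j)\to0$. Let $\tau_j$ be $\e_j$-slow on $I_j$, with $\e_j\to0$. Assume that every limit model of
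\[
\tau_j(t_j)(K_j-z_j),\qquad t_j\in I_j,\quad z_j\in\partial K_j\cap B_{\rho_0},
\]
along any subsequence, is rigid. Then for every small $\rho>0$ there is $C$ such that the following holds for all large $j$, with $\tau=\tau_j$. Every dissipative solution of $\cL u=f$ in $K_j\times I_j$ with compact support in time satisfies
\begin{equation}\label{local}
\iint_{(K_j\cap B_\rho)\times I_j}\tau\,\cE[u]\le C\mathcal R,\qquad
\mathcal R:=\iint_{(K_j\cap B_{2\rho})\times I_j}\big(\cE[u]+e^{2\tau\phi}f^2w\big).
\end{equation}
\end{proposition}

\begin{proof}
We omit the index $j$ where possible. No constant depends on $j$. Put $\iota=1$ if $w=y^a$ and $z_0\in\{y=0\}$; in that case $e_2>0$ by (E2). Otherwise put $\iota=0$, and take $\rho$ so small that $w$ is smooth and positive on $\overline{B_{2\rho}}$.

\emph{Step 1. An interior estimate with a gain near the boundary.}
Let $\varrho$ be a mollifier supported in $(-1,1)$. Following \cite{Lieberman}, define a regularized distance $d>0$ on $\{r>g(s)\}$ by
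\[
r=(L+1)d+\int g(s-d\,\xi)\varrho(\xi)\,d\xi .
\]
The derivative of the right side with respect to $d$ lies in $[1,2L+1]$. Hence $d$ is smooth and
\[
d\le r-g(s)\le(2L+1)d,\qquad\partial_rd\ge\frac1{2L+1},\qquad|D^id|\le C_0d^{1-i}\quad(i=1,2,3).
\]
If $\iota=1$, then $y\ge cd$ on $K\cap B_{2\rho}$. Fix $k\ge(2C_0+2)(2L+1)^2$. By \eqref{pc}, we can fix $\vartheta_0$ with $-\lambda_{\min}(D^2\phi(z_0))<\vartheta_0<D^2\phi(z_0)(e,e)$. Set
\begin{align*}
\Phi&=\tau\phi+(\tau d)^{-k}+\iota(\tau y)^{-1},\\
N&=\tau+\tau^2(\tau d)^{-k-2}+\iota\tau^2(\tau y)^{-3},\\
\vartheta&=\vartheta_0\tau+(C_0+1)k\tau^2(\tau d)^{-k-2}+\iota e_2^2\tau^2(\tau y)^{-3}.
\end{align*}
We work in the set $\mathcal O=\{(z,t)\in(K\cap B_{2\rho})\times I\colon\tau d>S\}$, where $S$ is large.

The Hessians of the last two terms of $\Phi$ are
\[
k\tau^2(\tau d)^{-k-2}\big[(k+1)\nabla d\otimes\nabla d-dD^2d\big]\quad\text{and}\quad2\iota\tau^2(\tau y)^{-3}\nabla y\otimes\nabla y .
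\]
Treating the three terms of $\Phi$ separately, we get for small $\rho$
\[
D^2\Phi+\vartheta\,\mathrm{Id}\ge cN\,\mathrm{Id},\qquad D^2\Phi(e,e)-\vartheta\ge cN,\qquad|D^2\Phi|+|\vartheta|\le CN .
\]
Also $\nabla\Phi=\tau\big(\nabla\phi(z_0)+O(\rho+S^{-2})\big)$. So for small $\rho$ and large $S$,
\[
(D^2\Phi-\vartheta\,\mathrm{Id})(\nabla\Phi,\nabla\Phi)\ge cN\tau^2 .
\]
Let $V=\Delta\sqrt w/\sqrt w$, which is a constant multiple of $y^{-2}$, and let $\e'=\e_j+1/S$. Direct differentiation gives
\begin{equation}\label{errors}
\begin{gathered}
|\nabla(\Delta\Phi+2\vartheta)|\le C\e'N\tau,\\
|\nabla\Phi||\nabla\Phi_t|+|\Phi_{tt}|+|\vartheta\Phi_t|+\vartheta^2+V^2\le C\e'N\tau^2 .
\end{gathered}
\end{equation}
For the term $V^2$ when $\iota=1$, we used $y^{-4}\le N\tau^2/(\tau y)$.

Let $U\in C_c^\infty(\mathcal O)$ and $v=e^\Phi\sqrt w\,U$. Then $e^\Phi\sqrt w\,\cL U=P_1v+P_2v+(V-2\vartheta)v$, where
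\[
P_1v=-\Delta v-(|\nabla\Phi|^2+\Phi_t)v,\qquad P_2v=v_t+2\nabla\Phi\cdot\nabla v+(\Delta\Phi+2\vartheta)v .
\]
Integration by parts gives
\begin{align*}
(P_1v,P_2v)_{L^2}={}&2\iint(D^2\Phi+\vartheta\,\mathrm{Id})(\nabla v,\nabla v)+2\iint(D^2\Phi-\vartheta\,\mathrm{Id})(\nabla\Phi,\nabla\Phi)\,v^2\\
&+\iint\Big(2\nabla\Phi\cdot\nabla\Phi_t+\frac12\Phi_{tt}-2\vartheta\Phi_t\Big)v^2+\iint v\,\nabla(\Delta\Phi+2\vartheta)\cdot\nabla v .
\end{align*}
Fix $S$ large and let $j$ be large. By \eqref{errors}, the first line absorbs the second line and also $\|(V-2\vartheta)v\|_{L^2}^2$. On $\mathcal O$, the difference $\Phi-\tau\phi$ is bounded and $|\nabla\Phi|+|\nabla\log w|\le C\tau$. We obtain
\begin{equation}\label{interior}
\iint N\,\cE[U]\le C\iint e^{2\tau\phi}|\cL U|^2w .
\end{equation}

Choose $\chi\in C_c^\infty(B_{3\rho/2})$ with $\chi=1$ on $B_\rho$. Let $\chi_0$ be smooth, equal to $0$ on $(-\infty,3/2]$ and to $1$ on $[2,\infty)$. By interior regularity and approximation, \eqref{interior} applies to $U=\chi\,\chi_0(\tau d/S)u$. We have
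\[
|\cL U|\le C|f|+C\big(1+\tau|\chi|\mathbf 1_{\{\tau d\le2S\}}\big)(\tau|u|+|\nabla u|).
\]
Therefore
\begin{equation}\label{step1}
\mathcal J:=\iint\chi^2\big(\tau+\tau^2(1+\tau d)^{-k-2}\big)\cE[u]\le C\mathcal R+C\mathcal B,
\end{equation}
where $\mathcal B:=\iint_{\{\tau d\le2S\}}\chi^2\tau^2\cE[u]$.

\emph{Step 2. An estimate at the boundary.}
For $z'\in\partial K\cap B_{7\rho/4}$ and $t'\in I$, write $\tau_*=\tau(t')$ and
\[
Z_\Lambda=\big\{(z,t)\colon z\in K,\ \tau_*|z-z'|<\Lambda,\ \tau_*^2|t-t'|<\Lambda\big\}.
\]
Fix $\Lambda$ and let $j\to\infty$. Since $|(1/\tau)'|\le\e_j$, we have $Z_\Lambda\subset(K\cap B_{2\rho})\times I$ for large $j$. On $Z_\Lambda$, uniformly in $(z',t')$,
\begin{equation}\label{freeze}
\tau(t)-\tau_*\to0,\qquad\tau(t)\phi(z)-\tau_*\phi(z')-\tau_*\nabla\phi(z')\cdot(z-z')\to0 .
\end{equation}
Let $m=k+3$ and $\Pi=\jb{\tau_*(z-z')}^{-m}\jb{\tau_*^2(t-t')}^{-m}$. We claim that for all $S_1\ge1$ and $\kappa>0$ there is $\Lambda$ such that, for all large $j$ and all $z'$, $t'$, $u$,
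\begin{equation}\label{step2}
\iint_{Z_{S_1}}\tau^2\cE[u]\le\kappa\iint_{Z_\Lambda}\Pi\,\tau^2\cE[u]+\Lambda\iint_{Z_\Lambda}e^{2\tau\phi}f^2w .
\end{equation}

Suppose not. For each integer $\Lambda=i$ choose a counterexample, with $j\ge i$ so large that the quantities in \eqref{freeze} are at most $1/2$ in modulus on $Z_i$. Pass to the variables $\tau_*(z-z')$ and $\tau_*^2(t-t')$, and normalize. We obtain dissipative solutions $u_i$, with sources $f_i$ and weights $w_i$, and vectors $p_i=\nabla\phi(z'_i)$. On the rescaled cylinders they satisfy
\begin{gather*}
\iint_{Z_{S_1}}(u_i^2+|\nabla u_i|^2)w_i=1,\qquad\iint_{Z_i}e^{2p_i\cdot z}f_i^2w_i\le\frac Ci,\\
\iint_{Z_i}e^{2p_i\cdot z}\jb z^{-m}\jb t^{-m}(u_i^2+|\nabla u_i|^2)w_i\le\frac C\kappa .
\end{gather*}
Along a subsequence, the domains and weights converge to a limit model, and $p_i\to p$. Since $\rho$ is small, $p$ is transversal.

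By interior estimates, a subsequence of $u_i$ converges in $L^2$ on compact subsets of the limit domain times $\R$. Its limit $u_\infty$ solves $\cL u_\infty=0$. Next apply (E3) on the lines of direction $e$. This is legitimate on bounded sets, because either $w_i\to1$, or $\iota=1$ and $w_i$ increases along these lines. It shows that on any bounded set the integral of $u_i^2w_i$ over the layer of thickness $h$ along the boundary is $O(h)$, uniformly in $i$.

Extend all functions by zero outside their domains. Then $u_i\sqrt{w_i}$ converges strongly, and $\sqrt{w_i}\,\nabla u_i$ weakly, in $L^2_{\rm loc}(\R^3)$. By lower semicontinuity, $u_\infty$ satisfies \eqref{diss} and \eqref{growth}. By \eqref{cacc} and the normalization, $\iint_{Z_{2S_1}}u_i^2w_i\ge c$ for large $i$. So $u_\infty\neq0$, which contradicts rigidity.

\emph{Step 3. Summation.}
Write $z'=(s',g(s'))$ in the coordinates $(s,r)$. Fix $S_1$, depending only on $S$ and $L$, such that for large $j$ a point $(z,t)$ with $z\in\supp\chi$ and $\tau d\le2S$ lies in $Z_{S_1}$ whenever $|s'-s|\le1/\tau(t)$ and $|t'-t|\le1/\tau(t)^2$. Multiply \eqref{step2} by $\chi(z')^2\tau_*^3$ and integrate in $ds'\,dt'$. Since $|z-z'|\ge c(d(z)+|s-s'|)$, we have for large $j$
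\[
\iint\mathbf 1_{Z_\Lambda}(z,t)\,\Pi\,\tau_*^3\,ds'\,dt'\le C(1+\tau d)^{1-m},
\]
with $C$ independent of $\Lambda$. On $Z_\Lambda$ we have $|\chi(z)-\chi(z')|\le C\Lambda/\tau$. Thus exchanging $\chi(z')^2$ and $\chi(z)^2$ costs a factor $2$ and an error bounded by $C_\Lambda\mathcal R$. Fubini's theorem gives
\[
\mathcal B\le C\kappa\mathcal J+C_\Lambda\mathcal R,
\]
with $C$ independent of $\kappa$. The quantity $\mathcal J$ is finite. Taking $\kappa$ small and using \eqref{step1}, we get $\mathcal J\le C\mathcal R$. This implies \eqref{local}.
\end{proof}

\subsection{Corners and junctions}

Let $(K,w)$ be a model, and let $u$ be a dissipative solution of $\cL u=0$ in $K\times\R$ that satisfies \eqref{growth}. Define a measure on $\R^2$ by
\[
\fm(E)=\iint_{(E\cap K)\times\R}\jb t^{-m}(u^2+|\nabla u|^2)w .
\]
For an unbounded set of scales $\mathcal S\subset[1,\infty)$, define the \emph{indicator}
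\[
H_{\mathcal S}(z)=\lim_{\rho\to0}\ \limsup_{R\in\mathcal S,\ R\to\infty}\frac1{2R}\log\fm\big(B(Rz,R\rho)\big).
\]
It is upper semicontinuous, and \eqref{growth} gives $-\infty\le H_{\mathcal S}(z)\le-p\cdot z$. If $E$ is compact and $\phi$ is continuous, a finite covering of $E$ gives
\begin{equation}\label{upper}
\limsup_{R\in\mathcal S,\ R\to\infty}\frac1{2R}\log\int_{RE}e^{2R\phi(z/R)}\,d\fm\le\max_E(H_{\mathcal S}+\phi).
\end{equation}

\begin{lemma}\label{L:max}
Assume that all limits at infinity of $(K,w)$ are rigid. Let $\phi$ be pseudoconvex at a point $z_0\neq0$. Suppose that, for all large $R\in\mathcal S$, we have $\nabla\phi(z_0)\cdot n\ge c>0$ a.e.\ on the part of $\partial(K/R)$ in a fixed neighborhood of $z_0$; this part may be empty. Then $H_{\mathcal S}+\phi$ does not have a finite local maximum at $z_0$.
\end{lemma}

\begin{proof}
Suppose it does. Replacing $\phi$ by $\phi-|z-z_0|^4$, we may assume that the maximum is strict. Choose $R_j\in\mathcal S$ with $R_j\to\infty$, and $\rho_j\to0$, such that
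\[
\frac1{2R_j}\log\fm\big(B(R_jz_0,R_j\rho_j)\big)\to H_{\mathcal S}(z_0).
\]
Put $K_j=K/R_j$, $\tau_j\equiv R_j$ and $I_j=\R$. Then $\dist(z_0,K_j)\to0$, and (E1) shows that the $K_j$ are uniformly Lipschitz epigraphs near $z_0$ in the direction $\nabla\phi(z_0)$. Since $z_0\ne0$, the limit models in Proposition \ref{P:local} are limits at infinity of $K$. So that proposition applies.

The function $u_j(z,t)=\jb t^{-m/2}u(R_jz,R_j^2t)$ is a dissipative solution whose source is bounded by $m|u_j|$. By truncation in time, \eqref{local} holds for $u_j$. For large $j$, the left side of \eqref{local} absorbs the part of $\mathcal R$ over $B_\rho$. With $E=\overline{B_{2\rho}}\setminus B_\rho$, we obtain
\[
\int_{R_jB_\rho}e^{2R_j\phi(z/R_j)}\,d\fm\le CR_j^{2m}\int_{R_jE}e^{2R_j\phi(z/R_j)}\,d\fm .
\]
By \eqref{upper}, $(H_{\mathcal S}+\phi)(z_0)\le\max_E(H_{\mathcal S}+\phi)$. For small $\rho$, this contradicts strictness.
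\end{proof}

The next lemma is purely geometric. It is proved in Section \ref{S5}.

\begin{lemma}\label{L:ends}
Let $(K,w)\in\cM_1\cup\cM_2$ be an $(e,L)$-epigraph $\{r>g(s)\}$.

{\rm(i)} Its limits at infinity belong to $\cM_0$ if $(K,w)\in\cM_1$, and to $\cM_0\cup\cM_1$ if $(K,w)\in\cM_2$.

{\rm(ii)} There are $R_j\to\infty$ and $s_-<0<s_+$ such that $g_j(s)=g(R_js)/R_j$ converges locally uniformly to a function $g_\infty$, and each $s_0\in\{s_-,s_+\}$ has one of the following properties:
\begin{itemize}
\item[{\rm(a)}] $g_\infty(s_0)>0$;
\item[{\rm(b)}] $\beta=g_\infty'(s_0)$ exists, and $1+\beta g_j'\ge c>0$ a.e.\ on a fixed neighborhood of $s_0$ for all large $j$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{T:liouville}
Every model in $\cM_1\cup\cM_2$ is rigid.
\end{theorem}

\begin{proof}
We treat first $\cM_1$ and then $\cM_2$. By Proposition \ref{P:half} and Lemma \ref{L:ends}(i), in both cases the limits at infinity are already known to be rigid. So Lemma \ref{L:max} is available. Let $u$ satisfy \eqref{growth}. Put $e=p/|p|$ and write $K=\{r>g(s)\}$, with $g$ $L$-Lipschitz.

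\emph{Step 1. The solution does not grow exponentially.}
The indicator $H=H_{[1,\infty)}$ is positively homogeneous of degree one. It satisfies $H\le-|p|r$, and it equals $-\infty$ outside the cone $\mathcal K=\{r\ge-L|s|\}$. Let $q\in[0,|p|]$ be the least number such that $H\le-qr$ on $\{r\le0\}$. Then $H+qr\le0$ everywhere. We claim that $q=0$.

Suppose that $q>0$. By minimality and semicontinuity, $H+qr$ vanishes at some point $z_1=(s_1,r_1)\in\mathcal K$ with $|z_1|=1$ and $r_1\le0$. Necessarily $s_1\neq0$. Let
\[
O=\{|s-s_1|<|s_1|/2,\ |r|<2L+2\},\qquad\ell=-(r-r_1)-M(s-s_1)^2 .
\]
The lower side of $O$ misses $\mathcal K$. So for large $M$ we have $\ell<0$ on $\partial O\cap\mathcal K$. Set $\phi=qr+\e e^{\lambda\ell}$. The function $H+\phi$ equals $\e$ at $z_1$ and is less than $\e$ on $\partial O$. It therefore has a finite local maximum in $O$. On the other hand,
\[
D^2\phi=\e\lambda e^{\lambda\ell}\big(\lambda\nabla\ell\otimes\nabla\ell+D^2\ell\big),\qquad|\nabla\ell\cdot e|=1,
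\]
and $\nabla\phi\to qe$ uniformly on $O$ as $\e\to0$. Fix $\lambda=8M$ and take $\e$ small. Then $\phi$ is pseudoconvex on $O$, and its gradient is transversal. This contradicts Lemma \ref{L:max}. Hence $q=0$, and
\begin{equation}\label{Hneg}
H\le\min(0,-|p|r).
\end{equation}

\emph{Step 2. Exponential decay along two lines.}
Take $R_j$, $g_\infty$ and $s_\pm$ from Lemma \ref{L:ends}(ii), and let $H_*=H_{\{R_j\}}$. Then $H_*\le H$, and $H_*=-\infty$ on $\{r<g_\infty(s)\}$. We claim that $H_*<0$ on the line $s=s_0$, for each $s_0\in\{s_-,s_+\}$. In case (a) this follows from \eqref{Hneg}.

In case (b), choose $\kappa>0$ such that $1+\beta'g_j'\ge c/2$ near $s_0$ whenever $|\beta'-\beta|\le\kappa$. For a small $\rho<|s_0|/2$, define on $|s-s_0|\le\rho$
\[
\gamma(s)=g_\infty(s_0)+\beta(s-s_0)+\kappa\Big(\frac{(s-s_0)^2}{2\rho}-\frac\rho4\Big).
\]
Then $|\gamma'-\beta|\le\kappa$ and $\gamma(s_0)<g_\infty(s_0)$. If $\rho$ is small, differentiability at $s_0$ gives $\gamma>g_\infty$ at $s_0\pm\rho$. Extend $\gamma$ smoothly to $|s-s_0|\le2\rho$, in such a way that $\gamma>g_\infty$ for $|s-s_0|\ge\rho$ and $\gamma(s_0\pm2\rho)>0$. Put $\ell=r-\gamma(s)$ and
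\[
E=\{|s-s_0|\le2\rho,\ g_\infty(s)\le r\le1\}.
\]
Fix $\lambda>0$ such that $e^{\lambda\ell}$ is pseudoconvex on $E$, and let $\phi=\e e^{\lambda\ell}$.

Suppose that $H_*(z_1)=0$ at a point $z_1$ of the line $s=s_0$. Then $z_1\in E$ and $\ell(z_1)>0$. Let $z_\e=(s_\e,r_\e)$ maximize $H_*+\phi$ on $E$. Comparison with $z_1$, together with \eqref{Hneg}, gives
\[
\ell(z_\e)\ge\ell(z_1)>0,\qquad-|p|r_\e\ge H_*(z_\e)\ge-C\e .
\]
Thus $\gamma(s_\e)<r_\e\le C\e$. For small $\e$, it follows that $|s_\e-s_0|<2\rho$ and $r_\e<1$. So $z_\e\neq0$ is a finite local maximum point of $H_*+\phi$ in the plane.

If $r_\e>g_\infty(s_\e)$, then $\partial(K/R_j)$ misses a fixed neighborhood of $z_\e$ for large $j$. If $r_\e=g_\infty(s_\e)$, then $\gamma(s_\e)<g_\infty(s_\e)$, and so $|s_\e-s_0|<\rho$. In that case $\nabla\ell(z_\e)\cdot n=(1+\gamma'(s_\e)g_j')/\jb{g_j'}$ has a positive lower bound near $z_\e$. Both cases contradict Lemma \ref{L:max}, and the claim follows.

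\emph{Step 3. The energy inequality.}
Let $O=\{s_-<s<s_+,\ -M<r<1\}$, with $M$ so large that the lower side misses $\mathcal K$. By Step 2 and \eqref{Hneg}, $H_*<0$ on $\partial O$. By semicontinuity and \eqref{upper}, some compact neighborhood $E$ of $\partial O$ satisfies $\fm(R_jE)\le e^{-cR_j}$ for large $j$. Choose $\chi\in C_c^\infty(\R^2)$ with $\chi=1$ on $O$ and $\supp\nabla\chi\subset E$. With $R=R_j$, put $\eta=\chi(z/R)\jb{t/R^3}^{-m/2}$.

By (E2), the weight $w$ is nondecreasing in the direction $e$. Hence (E3) and \eqref{cacc} give
\[
\iint\eta^2u^2w\le CR^2\iint|\nabla(\eta u)|^2w\le\frac CR\iint\eta^2u^2w+CR^{3m}e^{-cR}.
\]
Thus $\iint\eta^2u^2w\to0$ as $j\to\infty$. Since $\eta\to1$ pointwise, $u=0$.
\end{proof}

\section{Carleman estimate and observability}\label{S4}

In Sections \ref{S4.1}--\ref{S4.3} we assume (G1), (G2) and $\alpha\in[0,2)$. We fix a nonempty open set $\omega\Subset\Omega$ and write $Q_\delta=\Omega_\delta\times(0,T)$.

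\subsection{Carleman estimate}\label{S4.1}

\begin{theorem}\label{T:carleman}
There are a negative function $\phi\in C(\overline\Omega)$ and positive constants $\sigma_0$, $\delta_1$, $C$, depending only on $\alpha$, $\Omega$ and $\omega$, with the following property. Let $T>0$, $0\le\delta\le\delta_1$, $\sigma\ge\sigma_0$ and
\[
\tau(t)=\sigma\Big(1+\frac1t+\frac1{T-t}\Big).
\]
Then every finite-energy dissipative solution of $\partial_tu-\Div(A\nabla u)=f$ in $Q_\delta$ satisfies
\begin{equation}\label{carleman}
\iint_{Q_\delta}e^{2\tau\phi}\big(\tau^3u^2+\tau\,\nabla u\cdot A\nabla u\big)\le C\iint_{Q_\delta}e^{2\tau\phi}f^2+C\iint_{\omega\times(0,T)}e^{2\tau\phi}\tau^3u^2 .
\end{equation}
\end{theorem}

\begin{proof}
We work in the variables $z$. Choose a disc $\omega_0\Subset\omega$ and take $\phi$ from Lemma \ref{L:geom}. If the theorem fails, there are $\sigma_j\to\infty$, $\delta_j\to0$, $T_j>0$, domains $D_{\delta_j}$ and solutions that violate \eqref{carleman} with $C=j$. It is therefore enough to prove \eqref{carleman} along such a sequence, for large $j$, with a constant independent of $j$.

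For $\sigma_j\ge2$, the function $\tau_j$ is $(1/\sigma_j)$-slow on $(0,T_j)$. By Lemma \ref{L:geom} and Theorem \ref{T:liouville}, Proposition \ref{P:local} applies at each point of $\overline D\setminus\omega_0$. Cover this compact set by finitely many of the resulting discs $B_\rho$ and add the estimates \eqref{local}. Since $\tau\ge\sigma_j$, the terms $\cE[u]$ on the right are absorbed for large $j$. For solutions with compact support in time, we get
\[
\iint_{D_{\delta_j}\times(0,T_j)}\tau\,\cE[u]\le C\iint e^{2\tau\phi}f^2w+C\iint_{\omega_0\times(0,T_j)}\tau\,\cE[u].
\]
Apply \eqref{cacc} with $\eta=\chi\,\tau^{1/2}e^{\tau\phi}$, where $\chi\in C_c^\infty(\omega)$ equals $1$ on $\omega_0$. This bounds the last term by the right side of \eqref{carleman}.

For a general solution, apply the result to $\theta_iu$. Here $\theta_i\in C_c^\infty(0,T_j)$ equals $1$ on $[1/i,T_j-1/i]$, $0\le\theta_i\le1$ and $|\theta_i'|\le Ci$. Since $\phi<0$ on $\overline D$, we have $\theta_i'e^{\tau\phi}\to0$ uniformly as $i\to\infty$. This gives \eqref{carleman}.
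\end{proof}

\subsection{Observability inequality}\label{S4.2}

\begin{corollary}\label{C:obs}
For each $M\ge0$ there is $C=C(\alpha,\Omega,\omega,M)$ with the following property. Let $T>0$ and $0\le\delta\le\delta_1$. Let $u\in C([0,T];L^2(\Omega_\delta))$ be a finite-energy dissipative solution whose source satisfies $|f|\le M(|u|+|A^{1/2}\nabla u|)+|f_0|$. Then
\begin{equation}\label{obs}
\|u(T)\|_{L^2(\Omega_\delta)}^2\le e^{C(1+1/T)}\Big(\iint_{\omega\times(0,T)}u^2+\iint_{Q_\delta}f_0^2\Big).
\end{equation}
\end{corollary}

\begin{proof}
By restriction to $(T-1,T)$, we may assume that $T\le1$. Fix $\sigma$ so large that the left side of \eqref{carleman} absorbs the terms containing $M$. The function $\tau^3e^{2\tau\phi}$ is bounded above on $(0,T)$, and it is at least $e^{-C/T}$ on $(T/4,3T/4)$. Hence $\int_{T/4}^{3T/4}\|u(t)\|^2dt$ is bounded by the right side of \eqref{obs}. Taking $\zeta=\zeta(t)$ in \eqref{diss} and using Gronwall's lemma, we get $\|u(T)\|^2\le C\|u(t)\|^2+C\iint f_0^2$ for $0<t<T$. Integration over $(T/4,3T/4)$ gives \eqref{obs}.
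\end{proof}

The next statement extends the boundary observability of \cite{YGSZ} to an arbitrarily small arc.

\begin{corollary}\label{C:boundary}
Let $\gamma\subset\Gamma$ be an open arc of class $C^2$. Let $u\in C([0,T];L^2(\Omega))$ be a finite-energy dissipative solution with $f=0$ and with zero trace on $\gamma\times(0,T)$. Then, with $C=C(\alpha,\Omega,\gamma)$,
\[
\|u(T)\|_{L^2(\Omega)}^2\le e^{C(1+1/T)}\iint_{\gamma\times(0,T)}|\partial_{\nu_A}u|^2\,dS\,dt .
\]
\end{corollary}

\begin{proof}
The conormal derivative on $\gamma$ exists by local boundary regularity. We may assume that the integral is finite and that $T\le1$. Choose small concentric discs $B'\Subset B\Subset\R^2_+$, centered on $\gamma$, with $\overline B\cap\partial\Omega\subset\gamma$. The domain $\widetilde\Omega=\Omega\cup B'$ satisfies (G1) and (G2). The extension $\widetilde u$ of $u$ by zero solves the equation in $\widetilde\Omega$ with source $\partial_{\nu_A}u\,dS|_{\gamma\cap B'}$.

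Let $v$ solve the Dirichlet problem in $\widetilde\Omega\cap B$ with this source and zero initial value. By the trace theorem and the energy estimate, the norm of $v$ in $C([0,T];L^2)\cap L^2(0,T;H_0^1)$ is at most $C\|\partial_{\nu_A}u\|_{L^2(\gamma\times(0,T))}$. Take $\chi\in C_c^\infty(B)$ equal to $1$ near $\overline{B'}$. Then $U=\widetilde u-\chi v$ solves the equation in $\widetilde\Omega$ with source
\[
f_0=2A\nabla\chi\cdot\nabla v+v\Div(A\nabla\chi).
\]
It has zero trace on $\partial\widetilde\Omega\cap B$, and it equals $u$ outside $\supp\chi$. By a partition of unity in \eqref{diss}, it is dissipative. Now apply Corollary \ref{C:obs} to $U$, observing on a disc in $B'\setminus\overline\Omega$, where $U=-v$.
\end{proof}

\subsection{Null controllability}\label{S4.3}

We first say what a solution of \eqref{main} is. Let
\[
\mathcal V=\{v\in L^2(\Omega)\colon A^{1/2}\nabla v\in L^2(\Omega)\},\qquad b_i=\min(b,i)\,\mathbf 1_{\{x_2>1/i\}} .
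\]
The forms $\int_\Omega\nabla u\cdot A\nabla v+\int_\Gamma b_i(\cdot,t)uv\,dS$ are bounded and nonnegative on $\mathcal V$. For $u^0\in L^2(\Omega)$ and $h\in L^2(\omega\times(0,T))$, Lions' theorem gives a unique variational solution
\[
u_i\in C([0,T];L^2(\Omega))\cap L^2(0,T;\mathcal V)\cap H^1(0,T;\mathcal V')
\]
of \eqref{main} with $b_i$ in place of $b$. If the data are nonnegative, testing with the negative part of $u_i$ and the positive part of $u_{i+1}-u_i$ shows that $0\le u_{i+1}\le u_i$. By linearity, for arbitrary data $u_i(t)$ converges in $L^2(\Omega)$ for every $t$. We call the limit $u$ \emph{the solution} of \eqref{main}.

The energy estimate shows that $u\in L^2(0,T;\mathcal V)$ and $\iint_{\Gamma\times(0,T)}bu^2<\infty$, with the convention $\infty\cdot0=0$. In particular, $u=0$ a.e.\ on $\{b=\infty\}$. The usual weak formulation passes to the limit for test functions $v$ with $\iint bv^2<\infty$. So $u$ is the usual weak solution whenever that solution is unique, for example when $b$ does not depend on $t$. The same definition applies in $\Omega_\delta$, with $\Gamma=\partial\Omega_\delta\cap\{x_2>0\}$.

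\begin{theorem}\label{T:control}
There is $C=C(\alpha,\Omega,\omega)$ with the following property. For every $T>0$, every measurable $b\colon\Gamma\times(0,T)\to[0,+\infty]$ and every $u^0\in L^2(\Omega)$, there is a control $h$ such that the solution of \eqref{main} satisfies $u(T)=0$ and
\[
\|h\|_{L^2(\omega\times(0,T))}\le e^{C(1+1/T)}\|u^0\|_{L^2(\Omega)} .
\]
The same holds in every $\Omega_\delta$ with $0<\delta\le\delta_1$, with the same constant.
\end{theorem}

\begin{proof}
Let $v_i$ solve the backward homogeneous problem with coefficient $b_i$ and final value $v^T$. Reverse time and test the equation with $\zeta v_i$. The boundary term $\iint b_i\zeta v_i^2$ is nonnegative, so the reversed function is a dissipative solution. Corollary \ref{C:obs} and the usual duality identity give
\begin{gather*}
\|v_i(0)\|\le e^{C(1+1/T)}\|v_i\|_{L^2(\omega\times(0,T))},\\
(u_i(T),v^T)=(u^0,v_i(0))+\iint_{\omega\times(0,T)}hv_i .
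\end{gather*}
As above, $v_i(t)\to v(t)$ in $L^2(\Omega)$ for every $t$, and $\|v_i(t)\|\le\|v^T\|$. So both relations hold for $u$ and $v$. By the first, the linear functional $v|_{\omega\times(0,T)}\mapsto-(u^0,v(0))$ is well defined, with norm at most $e^{C(1+1/T)}\|u^0\|$. Let $h$ represent it. The second relation gives $(u(T),v^T)=0$ for all $v^T$.
\end{proof}

\subsection{Contact at a single point}\label{S4.4}

The last result shows that the requirement of positive length in (G2) cannot be dropped.

\begin{theorem}\label{T:fail}
Let $\alpha\in(0,2)$, and let $\Omega\subset\R^2_+$ be bounded and convex, with $\Gamma_0$ a single point. Let $\ell(r)$ be the length of $\Omega\cap\{x_2=r\}$, and assume that
\begin{equation}\label{thin}
\ell(r)=o\big(r^{3(2-\alpha)/2}\big)\quad\text{as }r\to0 .
\end{equation}
Impose the Neumann condition on the parts of $\Gamma$ where $4^{-i}<x_2<2\cdot4^{-i}$ for some integer $i\ge1$, and the Dirichlet condition on the rest of $\Gamma$. Then \eqref{main} is not null controllable for any $T>0$ and any open $\omega\subset\Omega$ with $\dist(\omega,\Gamma_0)>0$.
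\end{theorem}

Condition \eqref{thin} holds for a tangent disc when $5/3<\alpha<2$, and for a triangle standing on a vertex when $4/3<\alpha<2$. We do not claim that these ranges are optimal.

\begin{proof}
The problem is generated by a nonnegative self-adjoint operator. So null controllability is equivalent to the inequality $\|u(T)\|\le C\|u\|_{L^2(\omega\times(0,T))}$ for all uncontrolled solutions.

Let $\e=4^{-i}$ be small. Since $\ell$ is concave and vanishes at $0$, we have $\ell(\e)\le\ell(r)\le4\ell(\e)$ on $[\e,4\e]$. Fix a nonzero $\chi\in C_c^\infty(1,2)$, and let $u^0$ be a multiple of $\chi(x_2/\e)$ with norm one. It belongs to the form domain, and $\int\nabla u^0\cdot A\nabla u^0\le C\e^{\alpha-2}$. The spectral theorem and Jensen's inequality give
\begin{equation}\label{lower}
\|u(T)\|\ge\exp(-CT\e^{\alpha-2}).
\end{equation}

For the upper bound we use the weighted energy method of \cite{Davies}. Let $\Psi(x_2)$ be continuous, zero for $x_2\le2\e$, and constant for $x_2\ge4\e$, with slope $(4\e)^{-\alpha/2}/(4\ell(\e))$ in between. For almost every $x_2\in(2\e,4\e)$, the solution vanishes at both ends of the horizontal section. Poincar\'e's inequality on these sections gives
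\[
\frac12\frac d{dt}\|e^\Psi u\|^2=-\int_\Omega|A^{1/2}\nabla(e^\Psi u)|^2+\int_\Omega x_2^\alpha(\Psi')^2e^{2\Psi}u^2\le0 .
\]
For small $\e$ we have $\omega\subset\{x_2>4\e\}$, and hence
\[
\|u(t)\|_{L^2(\omega)}\le\exp\big(-c\,\e^{1-\alpha/2}/\ell(\e)\big)\quad\text{for all }t>0 .
\]
By \eqref{thin}, the ratio of $\e^{1-\alpha/2}/\ell(\e)$ to $\e^{\alpha-2}$ tends to infinity. Together with \eqref{lower}, this rules out the observability inequality.
\end{proof}

\section{Appendix}\label{S5}

It remains to prove Lemmas \ref{L:geom}, \ref{L:ode} and \ref{L:ends}.

\begin{proof}[Proof of Lemma \ref{L:geom}]
\emph{Step 1. Local graphs.}
We show that near each $z_0\in\partial D$, all $D_\delta$ with small $\delta\ge0$ are $(e,L)$-epigraphs for a common pair $(e,L)$. If $z_0\in\{y>0\}$, then $D_\delta=D$ near $z_0$ for small $\delta$. The change of variables is smooth there, and it preserves (G1).

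Near a point of $\Gamma_0$, the boundary $\partial\Omega_\delta$ is a convex arc. Let $\theta$ be the angle of its positively oriented tangent. The change of variables multiplies slopes by $x_2^{-\alpha/2}$. By \eqref{shape}, for small $\delta$ the set $\overline{\Omega_\delta}$ contains the point at height $2\delta$ above any fixed relative interior point of $\Gamma_0$, and it lies in $\{x_2\ge\delta\}$.

Near a relative interior point of $\Gamma_0$, convexity therefore gives $|\tan\theta|\le C\delta$. The new slopes are $O(\delta^{1-\alpha/2})$, and we take $e=(0,1)$.

Near the right endpoint of $\Gamma_0$, upper semicontinuity of the normal cones of convex sets gives $-\pi/4\le\theta\le\theta_1$, for some $\theta_1\in(\pi/2,\pi)$. Negative slopes with $\theta<0$ are again $O(\delta)$, and they become $O(\delta^{1-\alpha/2})$. Angles in $[0,\theta_1]$ stay in that interval, because $x_2^{-\alpha/2}\ge1$. So for small $\delta$ the new tangent angles lie in a fixed interval of length less than $\pi$. We take for $e$ the inner normal corresponding to the midpoint of this interval. The left endpoint is symmetric.

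\emph{Step 2. The weight.}
By Step 1 and a partition of unity, there is a continuous vector field $\xi$ on $\partial D$ such that
\begin{equation}\label{transv}
\xi(z_0)\cdot n\ge c>0\quad\text{a.e.\ on }\partial D_\delta\text{ near }z_0,
\end{equation}
for all $z_0\in\partial D$ and all small $\delta\ge0$.

We modify $\xi$ so that its circulation along each component of $\partial D$ is zero. Choose a closed arc $J\subset\{y>0\}$ of that component, and let $\mathbf t$ be the unit tangent. Given a small $\e>0$, (G1) lets us divide $J$ into finitely many open arcs $J_i$ on which $|\mathbf t-\mathbf t_i|\le\e$ a.e., with constant unit vectors $\mathbf t_i$. Let $\xi_1=\sum\chi_i\mathbf t_i$, where $\chi_i\in C_c(J_i)$, $0\le\chi_i\le1$ and $\int_J\sum\chi_i\ge|J|/2$. Then $|\xi_1\cdot n|\le\e$ and $\int_J\xi_1\cdot\mathbf t\ge|J|/4$. So adding to $\xi$ a multiple of $\xi_1$, with a coefficient bounded independently of $\e$, cancels the circulation. For small $\e$, \eqref{transv} is preserved with a smaller constant.

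Now $F=\int\xi\cdot\mathbf t$ is single-valued on $\partial D$. Short arcs of $\partial D$ are comparable to their chords, so
\[
F(z')-F(z)-\xi(z)\cdot(z'-z)=o(|z'-z|)
\]
uniformly. Whitney's extension theorem \cite{Whitney} gives a function in $C^1(\R^2)$ whose gradient is $\xi$ on $\partial D$. Approximate it in $C^1(\overline D)$ by a smooth Morse function. As in \cite[Lemma 1.1]{FI}, move the finitely many critical points in $D$ into $\omega_0$ by a compactly supported diffeomorphism of $D$. The resulting function $\psi$ has no critical point in $\overline D\setminus\omega_0$, and $\nabla\psi$ satisfies \eqref{transv}. In view of (E1), assertion (i) holds with $\phi=e^{\lambda\psi}-M$, for large $\lambda$ and then large $M$.

\emph{Step 3. Limit models.}
We may assume that $z_j\to z_*$. If $z_*\in\{y>0\}$, the limit weight is $1$. Since the tangent has one-sided limits at $z_*$, the limit domain is a half-plane or a sector. It belongs to $\cM_1$.

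If $z_*\in\{y=0\}$, the domains are convex near $z_*$ in the coordinates $(x,y^{a+1})$. For $a=0$ the limit is convex, and so it belongs to $\cM_1$. Let $a>0$ and $Y_j=\lambda_jy_j$. If $Y_j$ stays bounded, the limit belongs to $\cM_2$, because this kind of convexity is preserved by horizontal translations, by dilations and by limits. If $Y_j\to\infty$, the maps
\[
(x,y)\mapsto\Big(x,\frac{Y_j}{a+1}\big[(1+y/Y_j)^{a+1}-1\big]\Big)
\]
make the rescaled domains convex on larger and larger discs, and they tend locally uniformly to the identity. So the limit is convex and belongs to $\cM_1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:ode}]
Write $\mathsf B(F)=\|F'\|^2+\re\lambda\,\|F\|^2$ and $\|F\|_1^2=\|F\|^2+\|F'\|^2$. The case $\re\lambda\ge1$ is trivial, so assume that $-k^2\le\re\lambda\le1$. Write $\lambda=\kappa^2$ with $\kappa_1=\re\kappa\ge0$.

\emph{Case 1: $\kappa_1\le\mu/4$.}
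Then $|\lambda|=2\kappa_1^2-\re\lambda$ is bounded. Write the equation as a first-order system for $(F,F')$. Without the term $a/y$, its backward propagator from $s$ to $y\le s$ has norm at most $C(1+s-y)e^{\kappa_1(s-y)}\le Ce^{\mu(s-y)/3}$. By Gronwall's lemma, for $y\ge y_0+h$ the full propagator has norm at most
\[
Ce^{\mu(s-y)/3}(s/y)^{Ca}\le C_he^{\mu(s-y)/2}.
\]
Since $e^{\mu s}(F,F')(s)\to0$ along a sequence $s\to\infty$, Duhamel's formula gives
\[
|F(y)|\le C_h\int_y^\infty e^{\mu(s-y)/2}|G(s)|\,ds\le C_he^{-\mu y}\|e^{\mu\,\cdot}G\|\qquad(y\ge y_0+h).
\]
With (E3), we get $\|F\|^2\le Ch\|F\|_1^2+C_h\|e^{\mu y}G\|^2$. For small $h$, this yields $(k^2+1)\|F\|^2\le\|F'\|^2+C\|e^{\mu y}G\|^2$, and \eqref{ode} follows.

\emph{Case 2: $\kappa_1>\mu/4$.}
First let $F_0$ solve the homogeneous equation, with $\|F_0\|_1<\infty$. We claim that
\begin{equation}\label{hom}
\mathsf B(F_0)\ge2^{1-a}\kappa_1^2\|F_0\|^2 .
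\end{equation}
For $a=0$, $F_0$ is a multiple of $e^{-\kappa y}$ and equality holds. For $a>0$, put
\[
Z=-(F_0'+\kappa F_0),\qquad W=a\re(Z\overline{F_0})-y|Z|^2 .
\]
Using $Z'=\kappa Z+\frac ayF_0'$ and $F_0'=-Z-\kappa F_0$, one computes
\[
\big(y^ae^{-2\kappa_1y}W\big)'=-y^ae^{-2\kappa_1y}\Big(|Z|^2+\frac{a^2\kappa_1}y|F_0|^2\Big).
\]
The function $y^ae^{-2\kappa_1y}W$ is monotone and integrable at infinity, so it tends to zero. Fix $y>y_0$ and set $\rho(s)=e^{-2\kappa_1(s-y)}|F_0(s)|^2$. Integration from $y$ to $\infty$ gives
\[
y^a\re(Z\overline{F_0})(y)\ge\kappa_1\int_y^\infty as^{a-1}\rho(s)\,ds\ge0 .
\]
In particular $(|F_0|^2)'\le-2\kappa_1|F_0|^2$ everywhere, and so $\rho'\le-4\kappa_1\rho$. Multiplying the equation by $s^a\overline{F_0}$ and integrating, we obtain
\begin{align*}
\int_y^\infty\big(|F_0'|^2+\re\lambda\,|F_0|^2\big)s^a\,ds&=\kappa_1y^a\rho(y)+y^a\re(Z\overline{F_0})(y)\\
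&\ge-\kappa_1\int_y^\infty s^a\rho'\,ds\ge4\kappa_1^2\int_y^\infty s^a\rho\,ds .
\end{align*}
For $\xi>0$ we have $|F_0(y+2\xi)|^2\le\rho(y+\xi)$ and $(y+2\xi)^a\le2^a(y+\xi)^a$. Hence $\int_y^\infty|F_0|^2s^a\,ds\le2^{a+1}\int_y^\infty s^a\rho\,ds$. Letting $y\to y_0$ proves \eqref{hom}. Since $\re\lambda\ge-k^2$, it follows that $\mathsf B(F_0)\ge c\|F_0\|_1^2$.

Now let $\mathcal N\ge0$ be the self-adjoint operator of the form $\|F'\|^2$ with domain $\{\|F\|_1<\infty\}$. We have $\dist(-\lambda,[0,\infty))\ge\kappa_1^2$. So $F_1=(\mathcal N+\lambda)^{-1}G$ satisfies $\|F_1\|\le C\|G\|$, and
\[
\|F_1'\|^2=\re(G,F_1)-\re\lambda\,\|F_1\|^2\le C\|G\|^2 .
\]
The function $F_0=F-F_1$ solves the homogeneous equation. The Hermitian form $\mathsf B$ is bounded for $\|\cdot\|_1$, uniformly in $\lambda$. Therefore
\[
\mathsf B(F)\ge\frac c2\|F_0\|_1^2-C\|F_1\|_1^2\ge\frac c4\|F\|^2-C\|G\|^2,
\]
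which gives \eqref{ode}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:ends}]
If $(K,w)\in\cM_1$, then $g'$ has limits at $\pm\infty$. This gives (i). It also gives (ii)(b), with $s_\pm=\pm1$ and any sequence $R_j\to\infty$.

Let $(K,w)\in\cM_2$, and put $Y=y^{a+1}$. The set $K$ contains a ray of direction $e$, and $e_2>0$. Since $a>0$, the convex image of $K$ in the $(x,Y)$-plane has the vertical direction in its recession cone. It is therefore the epigraph of a nonnegative convex function with values in $[0,\infty]$. So each of the two ends of $\partial K$ is eventually of one of two kinds:
\begin{itemize}
\item a \emph{rising} end, along which $y$ increases to $\infty$ and $|dY/dx|\in(0,\infty]$ is nondecreasing;
\item a \emph{level} end, along which $|x|\to\infty$ and $y$ is nonincreasing.
\end{itemize}
Limits at infinity along a rising end are convex and have weight $1$, as in Step 3 of the proof of Lemma \ref{L:geom}. Along a level end they are horizontal half-planes. This proves (i).

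Let $y(s)$ be the height of the boundary point with coordinate $s$. Let $P(R)$ be the product of the heights $y(\pm R)$ over the rising ends. Since $0<P(R)\le CR^2$ for large $R$, we have $P(2R_j)\le16P(R_j)$ along some sequence $R_j\to\infty$. Each factor is nondecreasing, so on each rising end $y(\pm2R_j)\le16y(\pm R_j)$. We pass to a subsequence on which $g_j\to g_\infty$.

Consider a rising end, say the one with $s>0$. The angle between the tangent and the horizontal is $\arctan e^{\xi}\in[0,\pi/2]$, where
\[
\xi=\log|dY/dx|-a\log y-\log(a+1).
\]
The first term is nondecreasing, and the second varies by at most $a\log16$ on $[R_j,2R_j]$. So the negative variation of the angle is bounded on that interval, and hence so is its total variation. Thus the measures $|g_j''|$ are bounded on $(1,2)$, and along a subsequence they converge weakly. Choose $s_+\in(1,2)$ that is not an atom of the limit. For each $\e>0$, the oscillation of $g_j'$ on some neighborhood of $s_+$ is at most $\e$ for large $j$. Hence $\beta=g_\infty'(s_+)$ exists, and $|g_j'-\beta|\le1$ a.e.\ near $s_+$ for large $j$. It follows that $1+\beta g_j'\ge1-\frac14|g_j'-\beta|^2\ge\frac34$, which is (b).

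Finally, consider a level end, say with $x\to-\infty$. The corresponding half of the graph of $g_\infty$ is the ray $\{x\le0,\ y=0\}$. Let $s_0$ be the coordinate of any point of this ray other than the origin. If $e_1<0$, then $r=z\cdot e>0$ at that point, which is (a). Suppose that $e_1\ge0$. Far along the end, $y$ is a nondecreasing function of $x$, so the inner normal has $n_1\le0$. Hence
\[
n_2\ge n_2e_2\ge n\cdot e\ge(1+L^2)^{-1/2}.
\]
The vector with $(s,r)$-coordinates $(-\beta,1)$ is vertical, points upward and has length at least one. Therefore $1+\beta g_j'\ge n_2\ge(1+L^2)^{-1/2}$ near $s_0$, which is (b).
\end{proof}

\end{document}
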